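\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Evolutionary dynamics at small fixed selection on bounded-degree graphs of dimension above two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Who interacts with whom affects which behaviors evolve. On any finite graph, coalescence times determine whether cooperation is favored in the limit of vanishing selection \cite{Allen}. That limit is taken at fixed population size, and does not say what happens to a large population under selection of a given strength. Here we answer this question for Death-Birth updating at small, fixed selection intensity. Our result covers every locally convergent sequence of connected graphs, with bounded degrees and comparable edge weights, whose limit has spectral dimension above two. No symmetry, expansion or mixing is assumed. There are two critical benefit-to-cost ratios, given by the probabilities that random walks never meet. Above the larger one, a single cooperator takes over with probability bounded away from zero, and a single defector with exponentially small probability. Below the smaller one the roles are reversed. Between them either type can invade, and the two then coexist for an exponentially long time. The ratios coincide in statistically homogeneous populations, and neither is moved by surgery on a vanishing fraction of the graph. They agree with the weak-selection threshold on expanders, but on some graphs weak selection picks the wrong winner.
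\end{abstract}

In evolutionary graph theory, individuals occupy the vertices of a graph and compete with their neighbors \cite{LHN}. On large regular graphs of degree $k$, weak selection favors cooperation when the ratio of benefit to cost exceeds $k$ \cite{Ohtsuki,Chen13}. Allen et al.~\cite{Allen} found the threshold $(b/c)^*$ for every weighted graph, in terms of the meeting times of random walks. They also showed that small changes to a graph can move it greatly (see also \cite{Fotouhi}).

These results describe the derivative of a fixation probability at selection intensity $\delta=0$. But the fitness cost of a behavior does not shrink as the population size $N$ grows. For a large population one would like to fix $\delta$ and let $N\to\infty$. For arbitrary structures and intensities the problem is computationally hard \cite{Ibsen}. Cox, Durrett and Perkins \cite{CDP} treated small fixed $\delta$ on the infinite lattices $\mathbb Z^d$, $d\ge3$, using translation invariance and a reaction-diffusion equation. On finite graphs there are limit theorems for tori \cite{CD} and for graphs that satisfy mixing conditions \cite{Chen18,Chen21}, in which $\delta\to0$ as $N\to\infty$.

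Here we keep $\delta$ fixed and allow the graph to be heterogeneous, with arbitrary bottlenecks. The model is that of \cite{Allen}. Edges have symmetric weights $w_{ij}$, vertex $i$ has weighted degree $w_i=\sum_jw_{ij}$, and a random walk steps from $i$ to $j$ at rate $p_{ij}=w_{ij}/w_i$. Individual $i$ has fecundity $1+\delta f_i$, where $f_i$ is its edge-weighted average payoff. Each individual dies at rate one, and its neighbors compete for the vacancy in proportion to edge weight times fecundity. In the donation game a cooperator (C) pays $c>0$ to give its partner $b>0$, and a defector (D) does nothing. We write $\rho_{\rm C}$ and $\rho_{\rm D}$ for the fixation probabilities of one uniformly placed mutant.

We consider graphs $G_n$, of sizes $N\to\infty$, with three properties.
\begin{enumerate}
\item[(G1)] They are connected and have no self-loops. Nonzero weights are at least $1$, and weighted degrees are at most a constant $\Delta$.
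\item[(G2)] Rooted at a vertex chosen in proportion to weighted degree, they converge locally \cite{BS,AL} to a random rooted graph $(G,o)$. That is, the ball of each fixed radius about the root converges in distribution.
\item[(G3)] The limit has spectral dimension above two: averaged over $(G,o)$, the probability that a walk from $o$ is at $o$ at time $t$ is $O(t^{-1-\alpha})$ for some $\alpha\in(0,1]$.
\end{enumerate}
Given (G1), property (G2) always holds along a subsequence. Property (G3) holds for expanders. By comparison of eigenvalues, it also holds for graphs that contain a spanning torus $\mathbb Z_L^d$ with $d\ge3$, whatever the weights and the additional edges. It is preserved when several such graphs are joined by $o(N)$ edges.

Start two independent walks at a vertex $i$ of $G$, and let $e_i$ be the probability that, once separated, they never meet again. Let $p_i=\sum_jp_{ij}p_{ji}$, which measures the strength of pairwise ties \cite{Allen}. For a bounded quantity $z_i$ determined by the graph as seen from $i$, let $\bar z$ be its long-run average along a random walk. We define
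\begin{equation}\label{eq:beta}
\beta=\bar e\,\big/\,\overline{ep}.
\end{equation}
This ratio is a random variable, since the root may fall in different communities of $G_n$. Let $\beta_-$ and $\beta_+$ be its essential infimum and supremum.

\begin{theorem}\label{thm:main}
Assume (G1)--(G3), and fix $b,c>0$ with $b/c\ne\beta_\pm$. There are $\kappa,\delta_0>0$ such that the following holds for each fixed $\delta\in(0,\delta_0)$ and all sufficiently large $n$.
\begin{enumerate}
\item[(a)] If $b/c>\beta_+$, then $\rho_{\rm C}\ge\kappa\delta$ and $\rho_{\rm D}\le e^{-\kappa\delta N}$.
\item[(b)] If $b/c<\beta_-$, then $\rho_{\rm D}\ge\kappa\delta$ and $\rho_{\rm C}\le e^{-\kappa\delta N}$.
\item[(c)] If $\beta_-<b/c<\beta_+$, start from one uniformly placed mutant of either type. With probability at least $\kappa\delta$, both types are present at time $e^{\kappa\delta N}$.
\end{enumerate}
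\end{theorem}

The bounds in (a) and (b) are optimal up to the value of $\kappa$ (Appendix \ref{sec:fix}). If the population is statistically homogeneous, meaning that the limit is ergodic, there is a single sharp threshold $\beta=\E[e_o]/\E[e_op_o]$. Otherwise a third phase can open. For example, join two regular expanders of equal size and degrees $k_1<k_2$ by an edge. Then $\beta_-=k_1$ and $\beta_+=k_2$.

The thresholds $\beta_\pm$ depend only on the local limit. They are therefore unchanged by any surgery on $o(N)$ vertices and edges that preserves (G1). The weak-selection threshold behaves differently (Appendix \ref{sec:compare}). On expanders it converges to $\beta$. But for every $k\ge5$ there are graphs satisfying (G1)--(G3) with $\beta=k$ and $0<(b/c)^*\le4+o(1)$. For $4<b/c<k$, weak selection favors cooperation on these graphs, while at each small fixed intensity $\rho_{\rm C}$ is exponentially small. So the order of the two limits can decide which strategy wins, which does not happen in the well-mixed Moran process \cite{Sample}.

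Theorem \ref{thm:main} follows from criteria for invasion and takeover that apply to any $2\times2$ game (Theorem \ref{thm:general}). There are two obstacles to the proof. The dynamics are not monotone, since a cooperator may help a defector to reproduce. Also, a heterogeneous graph may contain rare regions in which selection points the wrong way. These can shelter the losing type and cut the rest of the population into pieces. We first bound the game by a monotone dual process (Appendix \ref{sec:dual}). We then find well-connected blocks, on each of which the dual survives for a time exponential in the block's size (Appendix \ref{sec:block}). Finally we join the blocks across the unfavorable regions so that their exponents add (Appendix \ref{sec:join}). Multiplying the survival times of subgraphs is an idea from work on the contact process \cite{MMVY,SV}. The order in which we merge and discard blocks is modeled on strong-disorder renormalization \cite{Fisher}.

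In summary, under (G1)--(G3) and at small fixed selection, the fate of cooperation is decided by local structure, community by community. Our results do not cover unbounded degrees, dimensions one and two, the critical values $b/c=\beta_\pm$, or games in which neither type can invade.

\appendix

\section{Model and notation}

\subsection{Kernels}

Let $\ip fg=\sum_iw_if_ig_i$. For a set of vertices put $|B|=\sum_{i\in B}w_i$, and let $W=\sum_iw_i$, so that $N\le W\le\Delta N$. A kernel acts by $(Kf)_i=\sum_jK(i,j)w_jf_j$. Inequalities, minima and positive parts of kernels are entrywise. We use the norm
\[
\|K\|=W^{-1}\sum_{i,j}w_iw_j|K(i,j)|,
\]
which does not increase when $K$ is multiplied by a symmetric Markov kernel. Let
\[
(Pf)_i=\sum_jp_{ij}f_j,\qquad H_t=e^{t(P-I)},\qquad \Lambda=(2I-P)^{-1}=\sum_{m\ge0}2^{-m-1}P^m .
\]
These are commuting symmetric Markov kernels, and
\begin{equation}\label{eq:Lambda}
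I\le2\Lambda,\qquad P\Lambda\le2\Lambda .
\end{equation}
Shifting a Poisson variable of mean $t$ by one changes its law by $O(t^{-1/2})$ in total variation. Hence $H_tP$, $H_t\Lambda$ and $H_{t+u}$ (for fixed $u$) differ from $H_t$ by $O(t^{-1/2})$ in total variation, from every starting vertex.

\subsection{Evolutionary Markov chain}

Fix any $2\times2$ game with types A and B. A state $s$ is the indicator of the set of A's, and we identify it with that set. We write $S_t$ for the process and $\mathcal L$ for its generator. The superscript $\circ$ refers to $\delta=0$. A vacancy at $i$ is filled by type A with probability
\[
(Ps)_i+\frac{\delta\chi_i(s)}{1+\delta(Pf)_i},\qquad\text{where}\quad\chi=P(sf)-(Ps)(Pf).
\]
The neutral flip rates are $r=s(1-Ps)+(1-s)Ps\le s+Ps$. Since $\chi_i$ is a covariance, $|\chi_i|\le C(Ps)_i(1-(Ps)_i)\le Cr_i$. In particular the true flip rates are $(1+O(\delta))r$.

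We can expand $\chi_i(s)=\sum_Za_i(Z)\prod_{k\in Z}s_k$, with bounded coefficients, over sets $Z$ of one to three vertices within distance two of $i$. Let $Z_t$ be the set of positions of coalescing walks started from $Z$. Duality for the voter model \cite{Liggett} states that
\begin{equation}\label{eq:voter}
\E^\circ_s\prod_{k\in Z}S_t(k)=\E\prod_{k\in Z_t}s_k .
\end{equation}

\subsection{Local selection}

The walk on $(G,o)$ is a stationary reversible process on rooted graphs \cite{AL}. By the ergodic theorem, $\bar z$ exists and is the conditional expectation of $z_o$ given the events that do not depend on the root. It is also the $L^2$ limit of $(H_tz)_o$. Define
\[
\varphi_i(x)=\sum_Za_i(Z)\E\big[x^{\#Z_\infty}\big],\qquad\Phi(x)=\overline{\varphi(x)},\qquad v=\Phi'(0),
\]
where $\#Z_\infty$ is the final number of walkers. Thus $\varphi_i(x)$ is the mean of $\chi_i$ when each class of coalescing walks independently has type A with probability $x$. The random polynomial $\Phi$ is the analogue of the reaction function of \cite{CDP}. Exchanging the types replaces $\Phi(x)$ by $-\Phi(1-x)$.

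\begin{theorem}\label{thm:general}
Assume (G1)--(G3). In each case below there are $\kappa,\delta_0>0$ such that the conclusion holds for each fixed $\delta\in(0,\delta_0)$ and all sufficiently large $n$.
\begin{enumerate}
\item[(a)] Suppose that $\Prob(v>0)>0$. Then A is present at time $e^{\kappa\delta N}$ with probability at least $\kappa\delta$ when starting from one uniformly placed A, and at least $1-e^{-\kappa\delta N}$ when starting from one B.
\item[(b)] Suppose that, almost surely, $v>0$ and $\Phi>0$ on $(0,1)$. Then $\rho_{\rm A}\ge\kappa\delta$ and $\rho_{\rm B}\le e^{-\kappa\delta N}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main} from Theorem \ref{thm:general}]
Let $e_{ij}$ be the probability that walks from $i$ and $j$ never meet, and let $e^{(m)}$ be the long-run average of $\sum_jp^{(m)}_{ij}e_{ij}$, where $p^{(m)}_{ij}$ is the $m$-step transition probability. For the donation game $f=bPs-cs$, and in the random state just described $\E s_is_j=x-x(1-x)e_{ij}$. By reversibility,
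\[
\Phi(x)=x(1-x)\big(-ce^{(2)}+b(e^{(3)}-e^{(1)})\big).
\]
The expression $\frac12\sum_k(p_{ik}e_{kj}+p_{jk}e_{ik})$ equals $e_{ij}$ if $i\ne j$ and $e_i$ if $i=j$. Averaging, as in the recurrence for coalescence times in \cite{Allen}, gives $e^{(m+1)}=e^{(m)}+\overline{p^{(m)}_{ii}e_i}$. Hence $\Phi(x)=(b\,\overline{ep}-c\,\bar e)\,x(1-x)$.

On the event $\bar e=0$ every $e_i$ vanishes, so two walks from $o$ spend infinite time together. By (G3) that time has finite mean. Thus $\bar e>0$ almost surely, and $\Phi$ has the sign of $b/c-\beta$. Apply Theorem \ref{thm:general} to cooperators, to defectors, or to both.
\end{proof}

\subsection{Order of limits}

In Appendices \ref{sec:dual}--\ref{sec:success}, $\delta$ is small and $n$ is large depending on $\delta$. A quantity is $o(1)$ if it tends to zero when first $n\to\infty$ and then $\delta\to0$. We write $K\approx K'$ if $\|K-K'\|=o(1)$. By (G3), for each $t\ge1$ and all large $n$,
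\begin{equation}\label{eq:trace}
\tr H_t\le CNt^{-1-\alpha}.
\end{equation}

Approximate the coefficients of $\Phi$ in $L^1$ by uniformly bounded continuous functions of a ball about the root, whose radius grows slowly with $n$. This marks each vertex of $G_n$ with a polynomial $\Phi_i$, in such a way that the marked graphs converge locally to $G$ with every vertex marked $\Phi$. Put $v_i=\Phi_i'(0)$. Multiplication by this function commutes with $\Lambda$ and $H_t$ up to an error whose norm vanishes as $n\to\infty$.

Fix $\nu>0$ with $\Prob(v=\nu)=0$, and let $U=\{i:v_i\ge\nu\}$. Fix $\epsilon>0$, small in terms of $\nu$, $\Delta$ and the game, and set
\[
T=\epsilon/\delta,\qquad\sigma=\epsilon T,\qquad\theta=\epsilon\delta,\qquad\gamma=\epsilon\nu/10,\qquad q=\delta^{1+\alpha/2}.
\]
The \emph{leak} of a set is $\partial B=\ip{1_B}{H_T1_{B^c}}=\ip{1_B}{(I-H_T)1_B}$. It is unchanged by complements and subadditive under intersections, and $\partial U=o(N)$.

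Constants $C$ never depend on $\delta$ or $n$. In Appendix \ref{sec:dual} they depend only on $\Delta$ and the game. Afterwards they may depend on the other fixed parameters.

\section{A monotone dual process}\label{sec:dual}

\subsection{Change over one time step}

For $0\le h\le\theta$ put $g_u=\Lambda H_uh$ and
\[
V_u(s)=\int_0^u\ip{g_{u-t}}{\E_s^\circ\chi(S_t)}\,dt .
\]

\begin{lemma}\label{lem:laplace}
For $u\le T$,
\[
-\log\E_se^{-\ip h{\Lambda S_u}}\ \ge\ (1-C\epsilon^2)\ip{g_u}s+\delta V_u(s)\ \ge\ \tfrac12\ip{g_u}s .
\]
\end{lemma}

\begin{proof}
We have $Pg_u\le2g_u$ by \eqref{eq:Lambda}. By \eqref{eq:voter}, flipping $s_j$ therefore changes $V_u$ by at most $Cu((I+P+P^2)g_u)_j\le7Cu\,g_u(j)$. As $V_u(0)=0$, this gives the second inequality.

Let $F_u=(1-C_*\epsilon\delta u)\ip{g_u}s+\delta V_u$, where $C_*\le1/\epsilon$ will be chosen below. We have
\[
(\mathcal L-\partial_u)\ip{g_u}s=\delta\ip{g_u}\chi+O(\delta^2)\ip{g_u}r,\qquad(\mathcal L^\circ-\partial_u)V_u=-\ip{g_u}\chi,
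\]
and $(\mathcal L-\mathcal L^\circ)V_u=O(\epsilon)\ip{g_u}r$. A flip at $j$ changes $F_u$ by at most $Cg_u(j)\le C\epsilon\delta$. Hence
\[
(\mathcal L-\partial_u)e^{-F_u}\le e^{-F_u}\,\epsilon\delta\,\big(-C_*\ip{g_u}s+C\ip{g_u}r\big).
\]
Since $\ip{g_u}r\le3\ip{g_u}s$, this is nonpositive for $C_*=3C$. So $e^{-F_{u-t}(S_t)}$ is a supermartingale, which gives the first inequality.
\end{proof}

Define a kernel $K_t$ by
\[
(K_ts)_i=\sum_Za_i(Z)\sum_k\Prob(Z_t=\{k\})\,s_k .
\]
Its entries are bounded in absolute value by those of $C(I+P+P^2)H_t$. Walks that have not met move independently, so \eqref{eq:voter} gives
\begin{equation}\label{eq:linear}
\E^\circ_s\chi(S_t)\ge K_ts-C(I+P+P^2)(H_ts)^2 .
\end{equation}

\begin{lemma}\label{lem:average}
$T^{-1}\int_0^TH_{T-t}K_t\,dt\approx vH_T$.
\end{lemma}

\begin{proof}
Fix $u\ge1$. For $u\le t\le T$, the norm $\|K_t-K_uH_{t-u}\|$ is at most $C$ times the probability that two of the walks started within distance two of the root first meet in $(u,T]$. After $n\to\infty$, this tends to zero as $u\to\infty$, uniformly in $T$.

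Write $K_u(j,k)=\psi(j,k)H_u(j,k)$, and let $X$ be a stationary walk. The bound on $K_u$ shows that $|\psi(X_0,X_u)|$ is at most a conditional expectation of a quadratic function of the number of jumps. So it has bounded second moment. The variables $\psi(X_t,X_{t+u})-(K_u1)(X_t)$ are orthogonal at lags of at least $u$. By the ergodic theorem in the limit graph,
\[
\frac1T\int_0^{T-u}\psi(X_t,X_{t+u})\,dt\longrightarrow\overline{K_u1}\qquad\text{in }L^1 .
\]
Weighting the law of $(X_0,X_T)$ by the left side yields the kernel $T^{-1}\int_u^TH_{T-t}K_uH_{t-u}\,dt$. Finally $\overline{K_u1}\to v$ in $L^1$ as $u\to\infty$.
\end{proof}

\begin{lemma}\label{lem:D}
There are constants $C_0\ge1$ and $C_1$, and a kernel $D$ with
\[
\tfrac12H_T\le D\le(1-\epsilon)H_T,\qquad D+C_0\epsilon H_T\approx(1+\epsilon v-C_1\epsilon^2)H_T,
\]
such that for all $s$ and all $0\le h\le\theta$,
\[
-\log\E_se^{-\ip h{\Lambda S_T}}\ge\ip{Dh}{\Lambda s}+C_0\epsilon\ip{H_{T-\sigma}h}{1-e^{-H_\sigma\Lambda s}} .
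\]
\end{lemma}

\begin{proof}
Insert \eqref{eq:linear} into Lemma \ref{lem:laplace}, and absorb $I+P+P^2$ into $\Lambda$. Put $y=H_\sigma\Lambda s$, so that $H_\sigma s\le2y$. We use $(H_ts)^2\le H_ts$ for $t\le\sigma$, and $(H_ts)^2\le H_{t-\sigma}(H_\sigma s)^2$ for $t\ge\sigma$. This gives
\[
\delta\int_0^T\Lambda H_{T-t}(H_ts)^2dt\le\epsilon^2H_T\Lambda s+4\epsilon H_{T-\sigma}y^2+\epsilon(\Lambda H_{T-\sigma}-H_{T-\sigma})^+H_\sigma s .
\]
The last kernel has norm $o(1)$ and is at most $\epsilon H_T\Lambda$. Also $y^2\le3(y-1+e^{-y})$. So, for a large constant $C_0\ge1+\sup|v_i|$, the quantity to be bounded is at least
\[
\ip h{Ms}+C_0\epsilon\ip{H_{T-\sigma}h}{1-e^{-y}},
\]
where the kernel $M$ satisfies, by Lemma \ref{lem:average},
\[
(1-C_2\epsilon)H_T\Lambda\le M\le(1+C_2\epsilon)H_T\Lambda,\qquad M\approx(1-C_0\epsilon+\epsilon v-C_1\epsilon^2)H_T .
\]

It remains to bound $Ms$ below in terms of $\Lambda s$. Call $(i,k)$ bad if $(H_T\Lambda)(i,k)>2H_T(i,k)$. The restriction of $H_T\Lambda$ to bad pairs has norm $o(1)$. Let $M_0=M-(1-C_2\epsilon)H_T\Lambda\ge0$. Obtain $M_1$ from $M_0$ by deleting the entry $(i,j)$ whenever $j$ has a neighbor $k$ with $(i,k)$ bad. For such entries $(H_T\Lambda)(i,j)\le C(H_T\Lambda)(i,k)$ by \eqref{eq:Lambda}, so $M_1\approx M_0$. Moreover $M_1P$ vanishes on bad pairs, and hence $M_1P\le8C_2\epsilon H_T$. The kernel
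\[
D_0=(1-C_2\epsilon)H_T+M_1(2I-P)
\]
thus satisfies $D_0\ge\frac12H_T$, $D_0\approx M$ and $D_0\Lambda\le M$. Take $D$ to be the transpose of $\min(D_0,(1-\epsilon)H_T)$.
\end{proof}

\subsection{The dual chain}

Define a Markov chain $(h_m)$ on functions $0\le h\le\theta$ by the step
\[
h'=\min\Big(\theta,\ Dh+\sum_{i,k}\Pi_{ik}H_\sigma(\cdot,k)\Big).
\]
Here the $\Pi_{ik}$ are independent Poisson variables with means $C_0\epsilon\,w_ih_iH_{T-\sigma}(i,k)w_k$. Lemma \ref{lem:D} implies $\E_se^{-\ip h{\Lambda S_T}}\le\E_he^{-\ip{h'}{\Lambda s}}$. By iteration,
\begin{equation}\label{eq:duality}
\E_se^{-\ip h{\Lambda S_{mT}}}\le\E_he^{-\ip{h_m}{\Lambda s}} .
\end{equation}

We call $i$ the \emph{source} of $\Pi_{ik}$. For a set $Y$, the \emph{$Y$-chain} keeps only the Poisson variables with sources in $Y$. We build all these chains from one unit-rate Poisson process for each triple $(m,i,k)$. They are then increasing in the initial state and in $Y$, and chains with disjoint sets of sources are independent.

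\section{Survival within a block}\label{sec:block}

\subsection{Truncation and growth}

For a random vector $x\ge0$ and a vector $z\ge0$, write $x\succeq_\lambda z$ if
\[
\E e^{-\ip gx}\le e^{-\ip gz}\qquad\text{for all }0\le g\le\lambda .
\]
This implies $\E x\ge z$. The next lemma says that the relation nearly survives truncation, provided we smooth first. It holds for any positive vertex weights $\mu_i$ in place of $w_i$.

\begin{lemma}\label{lem:trunc}
Let $R\ge0$ be a symmetric kernel with $R1\le1$ and entries at most $\eta^3\lambda a$, where $a>0$ and $0<\eta<1$. If $x\succeq_\lambda z$, then
\[
\min(Rx,a)\succeq_{(1-\eta)\lambda}(1-\eta)^2\min(Rz,a).
\]
\end{lemma}

\begin{proof}
Put $\hat a=\max(a,Rz)/(1-\eta)$ and fix $0\le g\le(1-\eta)\lambda$. Let $u_i=\Pi_i/(\eta a\mu_i)$, where the $\Pi_i$ are Poisson with means $\eta a\mu_ig_i$, independent of each other and of $x$. Then $Ru$ has mean $Rg\le(1-\eta)\lambda$ and variance at most $\eta^2\lambda Rg$. Therefore $\E(Ru-\lambda)^+\le\eta Rg$.

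Let $\hat g=\min(Ru,\lambda)$. By hypothesis $\E e^{\ip{\hat g}{z-x}}\le1$. Now fix $x$ and let $F=\{Rx>\hat a\}$. Restrict to the event that $\Pi$ vanishes on $F$, and apply Jensen's inequality:
\begin{align*}
\log\E_\Pi e^{\ip{\hat g}{z-x}}&\ge-\eta a\ip g{1_F}+\ip{g1_{F^c}}{Rz-Rx}-\eta\ip g{Rz}\\
&\ge\ip g{(1-\eta)Rz-\min(Rx,\hat a)} .
\end{align*}
The second line uses $Rz-\hat a\le-\eta a$. Thus $\min(Rx,\hat a)\succeq_{(1-\eta)\lambda}(1-\eta)Rz$. Multiply each coordinate by $a/\hat a_i\le1$ to finish.
\end{proof}

For $t\in\{\sigma,T\}$, Eq.~\eqref{eq:trace} gives $\|(H_t-q)^+\|\le\tr H_{2t}/(qW)=o(1)$. Put $J=\min(H_\sigma,q)$ and $\tilde D=D+C_0\epsilon JH_{T-\sigma}$, and define the symmetric kernel
\[
Q=\min\Big(H_T,\ q,\ \frac{\tilde D}{1+5\gamma},\ \frac{\tilde D^{\mathsf T}}{1+5\gamma}\Big).
\]
We take $\epsilon$ so small that $C_1\epsilon\le\nu/2$. Lemma \ref{lem:D} then gives
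\begin{equation}\label{eq:Q}
\ip{1_U}{(H_T-Q)1_U}=o(N).
\end{equation}
The vector $x_k=\sum_i\Pi_{ik}/w_k$ satisfies $x\succeq_\gamma(1-\gamma/2)C_0\epsilon H_{T-\sigma}h$. Also $h'\ge Dh+\min(Jx,\epsilon\theta)$. Since $q=o(\delta)$, Lemma \ref{lem:trunc} applies to $J$ with $\eta=\gamma/4$. We obtain
\begin{equation}\label{eq:growth}
h'\succeq_{\gamma/2}(1+3\gamma)\min(Qh,a_0),\qquad a_0=\epsilon\theta/2 .
\end{equation}

\subsection{Blocks}

Fix $\zeta>0$ and an error bound $\eta=o(1)$. Call a set $B\subset U$ \emph{admissible} if $|B|\ge\zeta W$ and $\partial B\le\eta N$. All estimates below are uniform over admissible sets.

\begin{lemma}\label{lem:blocks}
An admissible set $B$ contains disjoint \emph{blocks} $Y$ with $\sum|Y|\ge|B|/3$. Each has $|Y|\ge\gamma/(8q)$ and carries a function $\phi$, vanishing off $Y$, such that $\psi=Q\phi$ satisfies
\[
\gamma/8\le\phi,\psi\le1,\qquad\psi\ge(1-\gamma)\phi\qquad\text{on }Y .
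\]
The Markov operator $Rf=Q(\phi f)/\psi$ on $Y$ is symmetric for the weights $\mu_i=w_i\phi_i\psi_i$. Its kernel with respect to $\mu$ satisfies
\begin{align}
R^m(i,j)&\le C\big(q/\sqrt m+1/|Y|\big)&&(m\ge1),\label{eq:upper}\\
(R^m+R^{m+1})(i,j)&\ge1/|Y|&&(m\ge|Y|^3).\label{eq:lower}
\end{align}
\end{lemma}

\begin{proof}
We use a discrete variant of the functional of Alt and Caffarelli \cite{AC}. Let $L=\gamma/(16q)$. Over disjoint sets $Y\subset B$, and functions $0\le\phi_Y\le1$ vanishing off $Y$, maximize
\[
\sum_Y\Big(\ip{\phi_Y}{Q\phi_Y}-(1-\gamma)\ip{\phi_Y}{\phi_Y}-\frac\gamma2|Y|+\frac\gamma4\min(|Y|,L)\Big).
\]
By \eqref{eq:Q}, the choice $Y=B$, $\phi=1_B$ has value at least $\gamma|B|/2-o(N)$. Each summand is at most $\gamma|Y|$, so $\sum|Y|\ge|B|/3$ at a maximum.

Decreasing $\phi_i$ cannot increase the sum, so $\psi_i\ge(1-\gamma)\phi_i$. Nor can removing $i$ from $Y$, so $\phi_i\psi_i\ge\gamma/8$. This gives the lower bounds on $\phi$ and $\psi$. As $\psi\le q|Y|$, it also gives $|Y|\ge2L$. Nor can splitting off a set $F\subset Y$ with $|F|\le|Y|/2$, so
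\begin{equation}\label{eq:cut}
\ip{1_F}{R1_{Y\setminus F}}_\mu\ge\frac\gamma8\min(|F|,L).
\end{equation}

The upper bound is an argument of Nash type \cite{Nash}. The entries of $R$ are at most $Cq$. Hence $R1_F\le\min(1,Cq|F|)\le C'q\ip{1_F}{R1_{Y\setminus F}}_\mu$ for the sets in \eqref{eq:cut}. Integrate this over the level sets of $f^2$ above its $w$-median, and apply Cauchy--Schwarz. With norms in $L^2(\mu)$,
\[
(Rf)^2\le Rf^2\le\frac{C\|f\|_2^2}{|Y|}+Cq\|f\|_2\big(\|f\|_2^2-|\ip f{Rf}_\mu|\big)^{1/2}.
\]
Take $f=R^{m-1}g$, where $g$ is a unit vector in the nonnegative or in the negative spectral subspace of $R$. The last bracket is then at most $1/m$. So $\|R^m\|_{2\to\infty}^2\le C(q/\sqrt m+1/|Y|)$, and this bounds the entries of $R^{2m}$. The largest entry of $R^m$ is nonincreasing in $m$, so \eqref{eq:upper} follows.

By \eqref{eq:cut} and Cheeger's inequality \cite{AF}, the second eigenvalue of $R$ is at most $1-1/(C|Y|^2)$. For $m\ge|Y|^3$, every eigenvalue $\lambda\ne1$ thus has $|\lambda^m(1+\lambda)|\le|Y|^{-3}$. The eigenvalue $1$ contributes $2/\mu(Y)\ge2/|Y|$. This proves \eqref{eq:lower}.
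\end{proof}

\subsection{Exponential survival}

An \emph{up-set} is a set of dual states that is closed under increase. A chain \emph{passes} from $\cA$ to $\cA'$ \emph{in time $L$ with probability $p$} if, from every state of $\cA$, it visits $\cA'$ at some step in $[1,L]$ with probability at least $p$.

\begin{lemma}\label{lem:survive}
Each block $Y$ has an up-set $\cA_Y$ that contains $\theta1_Y$, and in which $\max h\ge\delta/C$. For each $j\in Y$ and $\ell\ge\log|Y|$, the $Y$-chain passes
\begin{enumerate}
\item[(i)] from $\cA_Y$ to $\cA_Y$ in time $|Y|^5$ with probability $1-e^{-\delta|Y|/C}$;
\item[(ii)] from $\{h_j\ge e^{-\ell}\}$ to $\cA_Y$ in time $\ell|Y|^5$ with probability $e^{-\ell}/C$;
\item[(iii)] from $\cA_Y$ to $\{h_j\ge|Y|^{-2}\}$ in time $|Y|^5$ with probability $|Y|^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We double the time step repeatedly, with summable losses. Choose $k_*$ with $|Y|^3\le2^{k_*}<2|Y|^3$. For $0\le k\le k_*$ put $R_k=R^{2^k}$ and
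\[
\eta_k=C\delta^{-1/3}\big(q2^{-k/2}+1/|Y|\big)^{1/3}.
\]
By \eqref{eq:upper}, Lemma \ref{lem:trunc} applies to $R_k$ with error $\eta_k$ whenever $\lambda\ge\gamma/4$ and $a\ge a_0/2$. Since $|Y|\ge\delta^{-1-\alpha/2}/C$, we have $\sum_{k\le k_*}(k+1)\eta_k=o(1)$. Starting from $a_0$ and $\lambda_0=\gamma/2$, set
\[
\Gamma_k=\prod_{l=k}^{k_*}(1-\eta_l)^{-4},\qquad a_{k+1}=\frac{a_k}{\Gamma_k},\qquad\lambda_{k+1}=\frac{(1-\eta_k)^2\lambda_k}{\Gamma_k}.
\]
Then $\Gamma_0\le1+\gamma$, and $a_k\ge a_0/2$ and $\lambda_k\ge\gamma/4$ for all $k$. Define increasing functions of the dual state by
\[
x^0=h/\phi\ \text{ on }Y,\qquad x^{k+1}=\min(R_kx^k,a_k).
\]
We claim that, with respect to $\mu$ and conditionally on the past at step $m$,
\begin{equation}\label{eq:scale}
x^k_{m+2^k}\succeq_{\lambda_k}\Gamma_k\,x^{k+1}_m\qquad(0\le k\le k_*).
\end{equation}
For $k=0$, apply \eqref{eq:growth} to $h1_Y$ and use $\psi\ge(1-\gamma)\phi$. Now assume \eqref{eq:scale} for some $k<k_*$. Drop the factor $\Gamma_k$ and apply Lemma \ref{lem:trunc}. As $x^{k+1}\le a_k$, we get
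\[
x^{k+1}_{m+2^k}\succeq_{(1-\eta_k)\lambda_k}(1-\eta_k)^2R_kx_m^{k+1}.
\]
Combining this with \eqref{eq:scale} at step $m+2^k$ gives
\[
x^k_{m+2^{k+1}}\succeq_{(1-\eta_k)\lambda_k/\Gamma_k}\Gamma_k(1-\eta_k)^2R_kx_m^{k+1}.
\]
A second application of Lemma \ref{lem:trunc} gives \eqref{eq:scale} for $k+1$.

Let $y=\ip{x^{k_*}}1_\mu$, let $y^*=\delta|Y|/C$ with $C$ large, and put $\cA_Y=\{y\ge y^*\}$. If $h=\theta1_Y$ then every $x^k\ge a_0/2$, so $h\in\cA_Y$. Since $y\le\ip{x^0}1_\mu$, states in $\cA_Y$ have $\max_Yh\ge\delta/C$.

Write $y_l$ for the value of $y$ at step $l2^{k_*}$, and put $\Gamma=\Gamma_{k_*}\ge1+1/|Y|$. The entries of $R_{k_*}$ are at most $C/|Y|$, so $\ip{x^{k_*+1}}1_\mu\ge\min(y,y^*)$. By \eqref{eq:scale}, for $0\le u\le\gamma/4$,
\[
\E\big[e^{-uy_{l+1}}\mid\text{past}\big]\le e^{-u\Gamma\min(y_l,y^*)}.
\]
Iterating this with $u_l=\Gamma^{-l}\gamma/4$ gives
\[
\Prob(y_1,\dots,y_l<y^*)\le\exp\big(u_ly^*-u_0\min(y_0,y^*)\big).
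\]
The choice $l=\lceil|Y|\rceil$ proves (i). For (ii) we may, by monotonicity, start from $x^0=e^{-\ell}1_j$. No truncation is active in this state, so $y_0=\mu_je^{-\ell}$. The choice $l=\lceil C\ell|Y|\rceil$ proves (ii).

For (iii) we may start from $x^0=(\delta/C)1_i$ for some $i\in Y$, again with no truncation active. Take means in \eqref{eq:scale} for each $k$ in turn. With $m=2^{k_*+1}-1$, this gives $\E x^0_m\ge x_0^{k_*+1}=R^mx_0^0$. Since $x^0\le Ca_0$ always, it also gives $\E x^0_{m+1}\ge R^{m+1}x_0^0/C$. By \eqref{eq:lower}, at one of these two steps the mean of $h_j$ is at least $\delta/(C|Y|)\ge2|Y|^{-2}$. As $h_j\le1$, (iii) follows.
\end{proof}

\section{Joining the blocks}\label{sec:join}

\subsection{A short tour}

Define
\[
d(i,j)=\inf_{t>0}\big(t/T-\log H_t(i,j)\big).
\]
This function is symmetric and nonnegative, satisfies the triangle inequality, and is at most $C$ for equal or adjacent vertices.

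\begin{lemma}\label{lem:tour}
Any $M$ vertices can be ordered as $i_1,\dots,i_M$ so that
\[
\sum_kd(i_k,i_{k+1})\le C(M+NT^{-1-\alpha})\log T .
\]
\end{lemma}

\begin{proof}
Let $F_z=\{j:d(z,j)\le6\log T\}$, and suppose that $F_z$ has at most $T^2$ vertices. For $j\notin F_z$ we have $H_t(z,j)\le e^{t/T}T^{-6}$. Integrate over time and sum over the outer boundary of $F_z$. This shows that a walk from $z$ leaves $F_z$ by time $T\log T$ with probability at most $CT^{-2}$. On the other hand, it stays with probability at most $CTe^{-\lambda T\log T}$, where $\lambda$ is the least Dirichlet eigenvalue of $I-P$ on $F_z$. So $\lambda\le2/T$, and the vertices of $F_z$ contribute at least $e^{-2}$ to $\tr H_T$.

A maximal family of disjoint sets $F_z$ therefore has at most $N/T^2+e^2\tr H_T\le CNT^{-1-\alpha}$ members. Every vertex is within $12\log T$ of one of their centers. As the graph is connected, the centers are spanned by a tree whose edges have $d$-length at most $C\log T$. Attach the given vertices to this tree and list them in depth-first order.
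\end{proof}

Let $Y,Y'$ be blocks, possibly of different admissible sets, and take $i\in Y$, $i'\in Y'$. Since $(H_T1_Y)_i\ge\gamma/8$, Cauchy--Schwarz gives $H_u(i,i)\ge H_{2T}(i,i)\ge1/(C|Y|)$ for $u\le T$. Choose $t$ attaining $d(i,i')$ to within $1$, and let $m=\lceil t/T\rceil\le d(i,i')+2$. Then
\[
D^m(i',i)\ge2^{-m}H_{mT-t}(i,i)H_t(i,i')\ge e^{-d(i,i')}/(C|Y|).
\]
We always have $h_m\ge D^mh_0$. Use Lemma \ref{lem:survive}(iii), then this bound, then Lemma \ref{lem:survive}(ii). We find that the $(Y\cup Y')$-chain passes between $\cA_Y$ and $\cA_{Y'}$, in either direction, in time $t$ with probability $e^{-\ell}$, where
\begin{equation}\label{eq:link}
\ell=d(i,i')+7\log(|Y||Y'|),\qquad t=\ell\,(|Y||Y'|)^5 .
\end{equation}
Lemma \ref{lem:tour} with $M=2$ shows that $\ell=o(\delta N)$.

An admissible set has $M\le CqN$ blocks. Pick a vertex in each and order them by Lemma \ref{lem:tour}. Let $\ell_k,t_k$ be the values \eqref{eq:link} for consecutive blocks. The lower bound on block sizes gives $\sum_Y\log^2|Y|\le CNq\log^2q$. Therefore
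\begin{equation}\label{eq:Xi}
\Xi:=M+\sum_k\big(\ell_k+\log^2t_k\big)=o(\delta N).
\end{equation}

\subsection{Merging two cells}

A \emph{cell} is an interval $I$ of consecutive blocks together with an up-set $\cA_I$. It has \emph{period} $L$ and \emph{strength} $\omega_I$ if the $I$-chain passes from $\cA_I$ to itself in time $L$ with probability $1-e^{-\omega_I}$. We round periods up to integers. The cell \emph{lasts until} $t$ if the $I$-chain visits $\cA_I$ in every window $(m,m+L]$ with $0\le m<t$. From $\cA_I$, this fails with probability at most $te^{-\omega_I}$.

Suppose that a chain whose sources include $I$ passes from $\cA_I$ to $\cA'$ in time $L$ with probability $p$. Let $p'$ be the probability that it visits $\cA'$ by step $2kL$. If the cell lasts until $2kL$, there is time for $k$ successive attempts. The strong Markov property gives
\begin{align}
\Prob(\text{the cell lasts, but }\cA'\text{ is not visited})&\le(1-p)^k,\label{eq:R1}\\
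p'&\ge kp\,\big(\Prob(\text{the cell lasts})-p'\big).\label{eq:R2}
\end{align}
For \eqref{eq:R2}, sum over the index of the first successful attempt.

\begin{lemma}\label{lem:merge}
Let $I,I'$ be disjoint cells of period $L$, and let $I''$ be the smallest interval containing both. Suppose that the $I''$-chain passes between $\cA_I$ and $\cA_{I'}$, in either direction, in time $L$ with probability $p$. Put $\omega=\omega_I+\omega_{I'}$ and $t=2L\lceil2\omega/p\rceil$, and assume that $\omega_I,\omega_{I'}\ge\log(8t)$.

Then $I''$ is a cell of period $t$ and strength $\omega-\log(6t^2)$, for an up-set $\cA\supset\cA_I\cap\cA_{I'}$. Its chain passes between $\cA$ and each of $\cA_I,\cA_{I'}$, in either direction, in time $t$ with probability $1/2$.
\end{lemma}

\begin{proof}
Let $\cA_I^+\supset\cA_I$ be the up-set of states from which the $I$-chain misses $\cA_I$ during $[1,L]$ with probability at most $te^{-\omega_I}$. Define $\cA_{I'}^+$ likewise, and put $\cA=\cA_I^+\cap\cA_{I'}^+$.

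From $\cA_I$, the cell $I$ fails to last until $L+1$ with probability at most $(L+1)e^{-\omega_I}$. By the strong Markov property, the $I$-chain therefore leaves $\cA_I^+$ by step $L$ with probability at most $(L+1)/t\le p/2$. So the $I''$-chain passes from $\cA_I$ to $\cA$ in time $L$ with probability $p/2$. The same holds for $I'$.

Now start in $\cA$. The two cells fail to last until $t$ with probabilities at most $2te^{-\omega_I}$ and $2te^{-\omega_{I'}}$, and these events are independent. By \eqref{eq:R1}, the probability of no return to $\cA$ by step $t$ is at most $4t^2e^{-\omega}+2e^{-\omega}$. Passage into $\cA$ also follows from \eqref{eq:R1}, and passage from $\cA$ follows from its definition.
\end{proof}

\subsection{Merging all blocks}

\begin{lemma}\label{lem:top}
Every admissible set $B$ has a cell with sources in $B$, period $e^{o(\delta N)}$ and strength at least $\delta N/C$. Its up-set $\cA$ contains $\theta1_B$. For some block $Y$, its chain passes between $\cA$ and $\cA_Y$, in either direction, in time $e^{o(\delta N)}$ with probability $e^{-o(\delta N)}$.
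\end{lemma}

\begin{proof}
Begin with the blocks as cells, joined in order by the \emph{links} \eqref{eq:link}. Their total strength is at least $\delta N/C$. We proceed in rounds $j=j_0,j_0+1,\dots$, where $j_0$ is a large absolute constant, until one cell remains. Put $L_j=20^{j^2}$. The following will hold at the start of round $j$.
\begin{itemize}
\item Each cell is an original block, or has period $L_j$ and strength at most $6^j$.
\item The link between two consecutive cells is made of at most $3^j$ original links and has a \emph{cost} $\ell$. The chain of the smallest interval containing both cells passes between them, in either direction, with probability $e^{-\ell}$ in time $L_j+\sum t_k$. The sum is over those original links.
\end{itemize}
Call a link \emph{asleep} if one of its $t_k$ exceeds $e^j$. Each $t_k$ exceeds the periods and strengths of its two blocks. So a link that is awake has passage time $2L_j$, and the cells at its ends have period $2L_j$ and strength at most $6^j$.

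In round $j$, group the cells into consecutive pairs, leaving at most one over. In each pair take the first action that applies.
\begin{enumerate}
\item If a cell has strength below $\log L_{j+1}$, delete one such cell. Concatenate its two links, or discard its link if it is at an end.
\item If the link within the pair is asleep, do nothing.
\item If its cost is at most $2j$, merge the cells by Lemma \ref{lem:merge} with $p=e^{-2j}$. Here $t\le L_{j+1}/8$. The cost of each adjoining link rises by $\log2$.
\item Otherwise apply \eqref{eq:R2} with $k=\lceil4e^j\rceil$. The cost falls by $j$, and the passage time is at most $L_{j+1}/8$.
\end{enumerate}
A new link consists of at most three old links and two passages into or out of merged cells. So both properties persist.

Let $n_j$ be the number of cells at the start of round $j$. There are at least $n_j/3$ pairs. Each pair loses a cell, has a sleeping link, or lowers a cost by $j$. Over all rounds, costs can fall by at most $\sum\ell_k+2M$. The original link $k$ causes sleep only while $j<\log t_k$. Weighting round $j$ by $j$, we get
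\[
\frac13\sum_jjn_j\le\sum_jj(n_j-n_{j+1})+2\Xi\le j_0M+\sum_jn_j+2\Xi .
\]
Hence $\sum_jjn_j\le C\Xi$, and the procedure ends at a round $j_*$ with $j_*^2\le C\Xi$. A deletion or merger in round $j$ lowers the total strength by at most $Cj^2$. The total loss is thus at most $C\sum_jj^2(n_j-n_{j+1})\le C'\Xi$, which is $o(\delta N)$ by \eqref{eq:Xi}.

The final up-set contains $\bigcap_Y\cA_Y$, and so contains $\theta1_B$. Following the mergers back to an original block gives passages with probability $2^{-j_*}$ in time $e^{C\Xi}$.
\end{proof}

\section{Conditions for success}\label{sec:success}

\subsection{Invasion and persistence}

\begin{lemma}\label{lem:transfer}
There is $\kappa=\kappa(\nu,\zeta)>0$ such that the following holds for each fixed $\kappa'\in(0,\kappa)$. Let $B,B'$ be admissible, let $s\ge1_B$, and let $t$ and $m$ lie between $e^{\kappa'\delta N}$ and $e^{\kappa\delta N}$. Then
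\[
\E_se^{-\theta\ip{1_{B'}}{\Lambda S_t}}\le e^{-\kappa\delta N},\qquad\E_{\theta1_{B'}}\ip{h_m}1\ge\kappa\delta N .
\]
\end{lemma}

\begin{proof}
Let $\cA,\cA'$ be the up-sets that Lemma \ref{lem:top} assigns to $B,B'$. Both have strength at least $\omega=\delta N/C$. Start the dual from $\theta1_{B'}\in\cA'$, and take $e^{\kappa'\delta N/2}\le m\le e^{\omega/4}$.

By Lemma \ref{lem:top} and \eqref{eq:link}, the dual passes from $\cA'$ to $\cA$ in time $e^{o(\delta N)}$ with probability $p=e^{-o(\delta N)}$. Apply \eqref{eq:R1} with $k=\lceil N/p\rceil$. When $\cA$ is reached, keep only the sources of its cell, which can only decrease the dual. Except with probability $e^{-\omega/2}$, the resulting process reaches $\cA$ before step $m$ and visits it again after step $m+N^2$.

Suppose that $\cA$ has been reached by step $m$. The conditional probability that every later Poisson variable vanishes is at least
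\[
\exp\Big(-C_0\epsilon\sum_{l\ge0}\ip{D^lh_m}{1_B}\Big)\ge\exp\big(-C_0\ip{h_m}{1_B}-o(\delta N)\big).
\]
Here we used $\ip{D^lh}{1_B}\le(1-\epsilon)^l(\ip h{1_B}+\theta l\,\partial B)$. On that event, all states after step $m+N^2$ are at most $(1-\epsilon)^{N^2}$. From such a state no $\cA_Y$ can be reached without a nonzero Poisson variable, which has probability at most $CN(1-\epsilon)^{N^2}$. By Lemma \ref{lem:top}, such states are not in $\cA$. Comparing with the previous paragraph,
\begin{equation}\label{eq:overlap}
\E e^{-C_0\ip{h_m}{1_B}}\le e^{-\omega/3}.
\end{equation}

Jensen's inequality now gives the second claim. For the first, write $t=u+mT$ with $0\le u<T$. By \eqref{eq:duality}, Lemma \ref{lem:laplace} and \eqref{eq:Lambda},
\[
\E_se^{-\theta\ip{1_{B'}}{\Lambda S_t}}\le\E e^{-\ip{h_m}{H_u1_B}/4}\le e^{\theta\partial B}\,\E e^{-\ip{h_m}{1_B}/4}.
\]
Apply \eqref{eq:overlap} and Jensen's inequality again.
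\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}(a)]
Choose $\nu$ and $\zeta$ with $\Prob(v>\nu)>\zeta$, and take $B'=U$. If the single B is at $i$, take $B=U\setminus\{i\}$. Lemma \ref{lem:transfer} gives $\Prob(S_t=0)\le e^{-\kappa\delta N}$ at $t=e^{\kappa\delta N}$.

If a single A is at $i$, then \eqref{eq:duality} gives
\[
\Prob(S_{mT}\ne0)\ge\E\big[1-e^{-\ip{h_m}{\Lambda1_i}}\big]\ge\tfrac12\E\ip{h_m}{\Lambda1_i}.
\]
For $m=\lfloor e^{\kappa\delta N}\rfloor$, the average over $i$ is at least $\kappa\delta/2$. Replace $\kappa$ by $\kappa/2$.
\end{proof}

\subsection{Segregation of types}

We now assume the hypothesis of Theorem \ref{thm:general}(b). Wherever the types are mixed, A gains ground. So they cannot be mixed for long.

\begin{lemma}\label{lem:seg}
There is a random time $\mathbf t\le\delta^{-2}$, independent of the process, such that uniformly in $s$,
\[
\E_s\partial S_{\mathbf t}=o(N),\qquad\E_s|S_{\mathbf t}|\ge|s|-o(N).
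\]
\end{lemma}

\begin{proof}
Let $t_1=\delta^{-1+\alpha/4}$, so that $\tr H_{2t_1}=o(\delta N)$. Put $\xi=H_{t_1}s$. We first show that, uniformly in $s$,
\begin{equation}\label{eq:local}
\E_s\ip{\chi(S_{t_1})}1=\sum_iw_i\Phi_i(\xi_i)+o(N).
\end{equation}
By \eqref{eq:voter}, one flip changes $\E_s^\circ\ip{\chi(S_t)}1$ by at most $C$. Duhamel's formula lets us pass to the neutral process with error $O(\delta t_1N)=o(N)$. In \eqref{eq:voter}, ignore coalescence after a fixed time $u$. The error per vertex is small for large $u$, and we are left with products of values of $H_{t_1-u}s=\xi+o(1)$.

Since $\ip\xi{(I-P)\xi}\le W/t_1$, the values of $\xi$ at bounded distance agree on average up to $o(1)$. We thus obtain $\sum_{l=1}^3\ip{z^{(l)}}{\xi^l}$, where $z_i^{(l)}=\sum_Za_i(Z)\Prob(\#Z_u=l)$. For the same reason we may replace $z^{(l)}$ by $H_{u'}z^{(l)}$, for any fixed $u'$. Letting $u'\to\infty$ and then $u\to\infty$ proves \eqref{eq:local}.

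As $\Phi\ge0$, the right side of \eqref{eq:local} is at least $\sum_iw_i\Phi_i^+(\xi_i)-\eta_0N$, for some $\eta_0=o(1)$ with $\eta_0\ge\delta$. Let $\mathbf t$ be uniform on $[0,t_2]$, where $t_2=1/(\delta\sqrt{\eta_0})$. From now on $\xi=H_{t_1}S_{\mathbf t}$. We have
\[
\tfrac d{dt}\E|S_t|=\delta\E\ip{\chi(S_t)}1+O(\delta^2N).
\]
Integrating from $0$ proves the second claim. Integrating over $[t_1,t_1+t_2]$ gives $\E\sum_iw_i\Phi_i^+(\xi_i)=o(N)$. Almost surely, $\Phi$ has a positive minimum on each compact subinterval of $(0,1)$. It follows that
\[
\E\ip{S_{\mathbf t}}{(I-H_{2t_1})S_{\mathbf t}}=\E\ip\xi{1-\xi}=o(N).
\]
In particular $\E\ip{r(S_{\mathbf t})}1=2\E\ip{S_{\mathbf t}}{(I-P)S_{\mathbf t}}=o(N)$. Next,
\[
\mathcal L\ip s{H_{2t_1}s}\le-2\ip{H_{t_1}s}{(I-P)H_{t_1}s}+C\delta\ip r1+C\tr H_{2t_1}.
\]
The mean of the left side at time $\mathbf t$ is $O(N/t_2)$. Hence $\E\ip\xi{(I-P)\xi}=o(\delta N)$. The first claim now follows from the spectral inequality $1-e^{-T\lambda}\le1-e^{-2t_1\lambda}+T\lambda e^{-2t_1\lambda}$.
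\end{proof}

\subsection{Fixation}\label{sec:fix}

\begin{proof}[Proof of Theorem \ref{thm:general}(b)]
Let $\kappa_0$ be the constant from part (a). It suffices to show that, from any state, the process is absorbed by time $e^{\kappa_0\delta N}$ except with probability $e^{-N}$.

At a state that is not absorbing, $\ip r1\ge2$. The drift of $|S_t|$ is $O(\delta)\ip r1$, and its jumps have variance rate at least $\ip r1/2$. So there is a constant $C_3$, depending only on $\Delta$ and the game, such that at these states
\begin{equation}\label{eq:crude}
\mathcal Le^{C_3\delta|s|}\ge\delta^2e^{C_3\delta|s|}.
\end{equation}
Fix a small $\zeta>0$. By optional stopping, $|S_t|$ leaves any subinterval of $(0,W)$ of length at most $4\zeta W$ in mean time at most $e^{5C_3\zeta\delta W}$.

Choose $\nu$ anew so that $|U|\ge(1-\zeta)W$. Call a state \emph{segregated} if $\partial s+\partial U\le\eta N$. We choose $\eta=o(1)$, with $\eta\ge\delta$, so that $S_{\mathbf t}$ in Lemma \ref{lem:seg} is segregated with probability $1-o(1)$. We use the same $\eta$ in the definition of admissible sets. An attempt at absorption has four stages.

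\emph{Stage 1.} With probability at least $1/2$, by time $2e^{5C_3\zeta\delta W}$ the process is absorbed or reaches $|s|\ge4\zeta W$.

\emph{Stage 2.} From there, by Lemma \ref{lem:seg}, it reaches a segregated state with $|s|\ge2\zeta W$ within time $\delta^{-2}$, with probability at least $\zeta$. The set $B=U\cap s$ is then admissible.

\emph{Stage 3.} Run the process for a further time $t=e^{\kappa'\delta N}+\mathbf t$. Here $\kappa'=\min(\zeta,\kappa/2)$, with $\kappa$ from Lemma \ref{lem:transfer}. The final state is segregated with probability $1-o(1)$. We claim that, with probability $1-o(1)$, it also has $|S_t|\ge(1-2\zeta)W$.

Take a maximal family $\mathcal F$ of admissible sets whose pairwise symmetric differences have weight above $32\eta N$. Consider the span of the eigenvectors of $I-P$ with eigenvalue at most $1/T$. It has dimension at most $e\tr H_T$, and the indicator of each admissible set is within distance $\sqrt{2\eta N}$ of it. The projections of the members of $\mathcal F$ are thus $2\sqrt{2\eta N}$ apart, in a ball of radius $\sqrt W$. Comparing volumes,
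\[
\log\#\mathcal F\le C\log(1/\delta)\tr H_T=o(\delta N).
\]
Suppose that $S_t$ is segregated and $|S_t|<(1-2\zeta)W$. Then $U\setminus S_t$ is admissible. Also $\ip{1-S_t}{\Lambda S_t}\le\partial S_t$, by the spectral theorem. So some $B'\in\mathcal F$ has $\ip{1_{B'}}{\Lambda S_t}\le33\eta N$. By Lemma \ref{lem:transfer}, this has probability at most $\#\mathcal F\cdot e^{33\theta\eta N-\kappa\delta N}=o(1)$, as claimed.

\emph{Stage 4.} Start from $|s|\ge(1-2\zeta)W$. By \eqref{eq:crude}, $|S_t|$ reaches $W$ before falling to $(1-3\zeta)W$ with probability at least $\frac12e^{-2C_3\zeta\delta W}$. By Markov's inequality, at least half of this probability remains if we require it to happen by time $4e^{7C_3\zeta\delta W}$.

So from any state, absorption occurs by time $e^{C_4\zeta\delta N}$ with probability at least $e^{-C_4\zeta\delta N}$, where $C_4$ does not depend on $\zeta$. Take $\zeta<\kappa_0/(3C_4)$ and repeat the attempt until time $e^{\kappa_0\delta N}$.
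\end{proof}

Applying \eqref{eq:crude} to each type, optional stopping shows that $e^{-C\delta N}\le\rho_{\rm A},\rho_{\rm B}\le C\delta$ for large $N$. The orders of magnitude in Theorem \ref{thm:general}(b) are therefore sharp.

\section{Comparison with weak selection}\label{sec:compare}

Let $\tau_{ij}$ be twice the mean meeting time of walks from $i$ and $j$. Put $\tau_i^+=1+\sum_jp_{ij}\tau_{ij}$ and $\pi_i=w_i/W$. Allen et al.~\cite{Allen} proved that $\sum_i\pi_i^2\tau_i^+=1$ and that
\begin{equation}\label{eq:weak}
(b/c)^*=\frac{\sum_i\pi_i\tau_i^+-2}{\sum_i\pi_i\tau_i^+p_i-2}.
\end{equation}
When this ratio is positive, weak selection favors cooperation for $b/c>(b/c)^*$.

\begin{theorem}
\begin{enumerate}
\item[(a)] Suppose that (G1) and (G2) hold and the spectral gaps of the $G_n$ are bounded away from zero. Then $\beta$ is constant and $(b/c)^*\to\beta$.
\item[(b)] For each $k\ge5$ there are unweighted graphs satisfying (G1)--(G3), with the $k$-regular tree as local limit, for which $\beta=k$ and $0<(b/c)^*\le4+o(1)$.
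\end{enumerate}
\end{theorem}

\begin{proof}
(a) The gap implies (G3), and it forces every long-run average $\bar z$ to equal $\E z_o$. The rest is the usual argument for rapidly mixing chains \cite{AF}. Let $\tau_*=\max\tau_{ij}$, which is at least $N/C$. At time $t=\log^2N$, two independent walks are within $o(1)$ of stationarity in total variation. So
\[
\tau_*\le2t+\sum_{i,j}\pi_i\pi_j\tau_{ij}+o(\tau_*).
\]
Thus $\tau_{ij}/\tau_*\to1$ in probability under $\pi\otimes\pi$. By the Markov property, $\tau_{ij}/\tau_*$ is then, uniformly in $i$ and $j$, within $o(1)$ of the probability of no meeting by time $t$. A meeting during $[u,t]$ has probability at most $C(e^{-u/C}+t/N)$. Hence the sums in \eqref{eq:weak}, divided by $\tau_*$, converge to $\E e_o>0$ and $\E[e_op_o]$.

(b) Let $F$ be a connected $k$-regular graph on $L$ vertices, and put $\ell=\lceil L^{2/3}\rceil$. Take cubic expanders that converge locally to the cubic tree. To an asymptotic fraction $1/\ell$ of their vertices, attach a path of length $\ell$ that ends in a copy of $F$. For fixed $F$ these graphs are still expanders, so (a) applies along a subsequence.

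In the limit, walks from adjacent tree vertices both avoid the edge between them forever with probability $1/4$. So $e_i\ge3/16$ at tree vertices, and there are $\ell$ of these for each copy of $F$.

For a copy of $F$, the sum $\sum_{i\in F}w_ie_i$ is at most the capacity of $\{(i,i):i\in F\}$ for a pair of independent walks. Let $g$ equal $1$ on this copy, fall linearly to $0$ along its path, and vanish elsewhere. By Dirichlet's principle, the capacity is at most the energy of $g\otimes g$, which is
\[
2\ip gg\ip g{(I-P)g}\le CL/\ell .
\]
The copies of $F$ therefore contribute a fraction $O(L/\ell^2)=O(L^{-1/3})$ of $\E e_o$. At all other vertices $p_i\ge1/4$. So the limit of $(b/c)^*$ is positive and at most $4+O(L^{-1/3})$.

Now let $L$ and the girth of $F$ tend to infinity, with the cubic graphs growing fast enough. The copies of $F$ contain all but a fraction $O(\ell/L)$ of the vertices. So the local limit is the $k$-regular tree, on which $p_i=1/k$ and $\beta=k$.
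\end{proof}

\end{document}
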